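# Vaccinate Without Learning: Provable Epidemic Control on Unknown Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Susceptible-Infected-Susceptible (SIS) model, an infection circulates on a contact graph and recovery gives no immunity. Elahi, Mürmann and Thiran (2025) asked how to end such an epidemic with few vaccines when the graph is hidden and only infection states are visible. They proposed learning the graph and then reducing its spectral radius, with no guarantee for the combined procedure. We show that the learning step can be omitted.

Suppose that $K$ vaccines, placed with full knowledge of an $n$-vertex graph, would bring it below the spectral threshold by a fixed margin. Our first rule vaccinates anyone who has been infected for sufficiently many rounds. For a fixed recovery probability and a bounded reproduction number, it uses $O(K)$ vaccines and ends the epidemic in $O(K\log^3 n)$ rounds, from any initial state. Both this time and the dependence of the budget on the reproduction number are optimal up to logarithmic factors.

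Our second rule waits and then vaccinates every infected vertex. For the standard SIS chain with perfect vaccines and a random initial state, it ends the epidemic in polylogarithmic time on every graph. It uses $O(\sqrt{nK})$ vaccines in expectation, and $O(K)$ when the $K$ well-placed vaccines would make expected outbreak sizes decay exponentially.

## 1. Introduction

Many infections can be caught repeatedly, and the SIS model is the basic description of how they persist in a network. A small part of the network may sustain the whole epidemic. Targeted vaccination can then be much cheaper than mass vaccination, provided that this part can be found. The usual targeting methods take the contact graph as input, and this graph is rarely available.

**Motivating Example.** Consider a health authority facing a recurrent infection. It records who is ill each week but has no contact data. A natural policy is to vaccinate the people who keep falling ill. However, some of them only receive the infection and play no part in sustaining it. We ask how many doses such a policy wastes, compared with an authority that knows every contact, and how long it takes to succeed.

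**Structure Learning.** Elahi et al. (2025) introduced this task as the *Vaccinating an Unknown Graph* (VUG) problem. Like Barbillon et al. (2020), they infer edges from infection data. Their recovery theorem assumes stationary data and sufficiently many observations of certain configurations. Reconstruction can be inherently slow: a round reveals $n$ bits, so recovering a general graph takes $\Omega(n)$ rounds.

The closest attempt to avoid reconstruction is that of Sridhar and Ghosh (2026). They use reinfection times to identify a constant number of vertices of polynomial degree when all other degrees are $n^{o(1)}$. The effect of removing these vertices is assessed by simulation.

**Vaccination Strategies.** An SIS epidemic dies out in logarithmic time when the spectral radius is below a threshold (Ganesh et al., 2005). Reaching that threshold at minimum cost is NP-hard (Van Mieghem et al., 2011). For a known graph, Saha et al. (2015) reach it up to a factor $1+\varepsilon$ at $O(\log n)$ times the optimal cost.

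Without the graph, one can vaccinate acquaintances of random individuals (Cohen et al., 2003), which requires contact queries. Yamin et al. (2014) proposed targeting past patients, supported by simulations and data. Cumulative infection time also appears as an experimental baseline in Sridhar and Ghosh (2026). The idea behind our rules is therefore not new. To our knowledge, however, no strategy that sees only infection states has been proved to end the epidemic with a budget comparable to the known-graph optimum.

**Original Contributions.**

- We prove that a counting rule uses within a constant factor of the known-graph budget, from any initial state. It needs no degree bound or stationarity, and it allows imperfect vaccines (Theorem 4.1).
- We prove that a waiting rule ends the epidemic in polylogarithmic time on every undirected graph, from a random initial state (Theorem 4.2). This is our main technical result. On graphs of polynomial growth, the rule also competes with the optimal vaccination set for the true extinction time (Corollary 4.5).
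- We give lower bounds for all strategies that match Theorem 4.1 up to logarithmic factors (Section 5).

## 2. Problem Formulation

**SIS Infection Model.** Let $\mathcal G=(V,E)$ be an undirected graph with $n\ge2$ vertices, adjacency matrix $A$ and spectral radius $\rho$. Write $p,r,q\in(0,1]$ for the infection, recovery and seed probabilities, and $R_0=p\rho/r$ for the reproduction number.

We build the process on the *points* $(v,t)$, with $v\in V$ and $t\ge0$. From $(u,t)$ there is a *persistence arc* to $(u,t+1)$, and a *transmission arc* to $(v,t+1)$ for each neighbor $v$ of $u$. Arcs carry independent uniform labels in $[0,1]$. A persistence arc is open if its label is at most $1-r$. A transmission arc is open if its label is at most $p$.

Let $I_t$ be the infected set in round $t$. We consider two chains.

- In the *standard chain* (see Ahn and Hassibi, 2014), $v\in I_{t+1}$ if an open arc leads from $I_t\times\{t\}$ to $(v,t+1)$.
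- In the *variant* of Elahi et al., transmission arcs into vertices of $I_t$ are ignored. Thus a vertex cannot recover and be reinfected in the same step.

A *random start* places each vertex in $I_0$ independently with probability $q$. The extinction time is $\tau=\min\{t:I_t=\emptyset\}$.

**Vaccination.** Fix $\alpha\in[0,1]$. Once $v$ is vaccinated in round $t$, a transmission arc into $(v,t')$ with $t'>t$ is open only if its label is at most $\alpha p$. Elahi et al. let protection begin one round later. In their variant this makes no difference to our rules, which vaccinate only infected vertices.

**VUG Problem.** A strategy observes $I_0,\dots,I_t$ and chooses whom to vaccinate in round $t$. It never sees $E$. We want both $\tau$ and the number of vaccines to be small.

## 3. Comparing with a Known Graph

Fix a benchmark set $R\subseteq V$ of size $K\ge1$. It is used only in the analysis. An arc is *$R$-open* if it would be open with exactly $R$ vaccinated from the outset.

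Let $\delta_R(t)$ be the probability that an $R$-open path with $t$ arcs starts at level $0$. This is the probability that the standard chain, with $R$ vaccinated and $I_0=V$, survives to round $t$. An integer $L\ge1$ is *admissible* for $R$ if
$$\delta_R(L)\le(nL)^{-3}.$$
An admissible $L$ is the only input our rules need.

We next measure how much infection $R$ passes to the rest of the graph. Let $g_t(u,w)$ be the probability that $(u,0)$ is joined to $(w,t)$ by an $R$-open path beginning with a transmission arc. For $w\notin R$, put
$$h_t(w)=\sum_{u\in R}g_t(u,w),\qquad h(w)=\sum_{t\ge1}h_t(w),$$
and define
$$\Gamma_2=\|h\|_2^2,\qquad \Gamma_1=\sum_{t\ge1}(1+rt)\|h_t\|_1 .$$

Let $D$ be the diagonal matrix with entries $\alpha$ on $R$ and $1$ elsewhere. For $\varepsilon\in(0,1]$, we say that $R$ has *spectral margin* $\varepsilon$ if
$$\|D^{1/2}AD^{1/2}\|\le(1-\varepsilon)\,r/p .$$
For $\alpha=0$, this reads $\rho(\mathcal G[V\setminus R])\le(1-\varepsilon)r/p$, which is the goal of spectral radius minimization.

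**Lemma 3.1.** *Suppose $R$ has spectral margin $\varepsilon$, and let $\kappa=\min\{R_0,\alpha^{-1/2}\}$. For an absolute constant $C$, every integer $L\ge\frac{C}{\varepsilon r}\log\frac{n}{\varepsilon r}$ is admissible. Moreover,*
$$\Gamma_2\le\frac{\kappa^2K}{\varepsilon^2},\qquad \Gamma_1\le\frac{2\kappa\sqrt{nK}}{\varepsilon^2}.$$

All omitted proofs are in Appendix A.

## 4. Vaccination Strategies

### 4.1 A Constant-Factor Budget from Any Initial State

> **Algorithm 1 (`Strikes`).** Set $m=12L\lceil2\ln n\rceil$. Vaccinate each vertex in the $m$-th round in which it is infected.

**Algorithm Overview.** A lasting epidemic must keep returning to unvaccinated vertices of $R$, and each of them is infected for at most $m$ rounds before it is vaccinated. This limits the duration. It also limits the infection that $R$ can pass on, so a vertex $w\notin R$ reaches $m$ infected rounds only if $h(w)$ is large.

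**Theorem 4.1.** *Consider either chain, any $\alpha$ and any initial state. If $L$ is admissible for $R$, then `Strikes` has $\mathbb E[\tau]\le2L(mK+1)$. With probability $1-O(1/n)$, it has $\tau\le L(mK+1)$ and uses at most $K+64\Gamma_2$ vaccines.*

Under spectral margin $\varepsilon$, the budget is therefore at most
$$\bigl(1+64\min\{R_0^2,1/\alpha\}/\varepsilon^2\bigr)K .$$
For fixed $r$ and $\varepsilon$, we may take $L=O(\log n)$, and the time is $O(K\log^3n)$. For any fixed $\alpha>0$, the budget factor does not depend on the graph at all.

### 4.2 Polylogarithmic Extinction from a Random Start

> **Algorithm 2 (`Wait`).** Do nothing before round $L$. From round $L$ on, vaccinate every infected vertex that is not yet vaccinated.

**Theorem 4.2.** *Consider the standard chain with $\alpha=0$ and a random start.*

1. *If $(1-r)^L\le n^{-3}$, then on every undirected graph and for every $p$, `Wait` has*
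$$\tau=O\bigl(q^{-1}L^4\log^3(nL)\bigr)$$
*in expectation and with probability $1-O(1/n)$. The implied constants are absolute.*
2. *If $L$ is admissible for $R$, then part 1 applies, and the expected number of vaccines is at most $K+\Gamma_1+1$.*

Under spectral margin $\varepsilon$, with $r,q,\varepsilon$ fixed and $R_0$ bounded, this gives $O(\log^7n)$ rounds and $O(\sqrt{nK})$ vaccines. If instead $\|h_t\|_1\le cKe^{-t/c}$ for a constant $c$, the budget is $O(K)$.

**Algorithm Overview.** Waiting lets the infection clear from the parts of the graph that cannot sustain it. From round $L$ on, no vertex is infected twice, so the process is a Susceptible-Infected-Removed (SIR) epidemic started from $I_L$.

An SIR epidemic can last for polynomially many rounds. Here its starting set is sparse and correlated, and parts of the graph may be exactly critical. We show that a long SIR transmission chain certifies that the SIS process survives the waiting period somewhere on that chain. The chain then has a shortcut, so it cannot be responsible for a late infection.

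**Shortest Paths.** We use the classical representation of SIR epidemics by shortest paths (e.g., Cox and Durrett, 1988). Give each vertex $u$ an independent *record*. For each age $a\ge1$, it contains a persistence coin with success probability $1-r$, and one transmission coin per neighbor with success probability $p$. All coins are independent.

Let $d_u$ be the first age at which the persistence coin fails. The length of the directed edge $u\to w$ is the first age $a\le d_u$ at which the coin for $w$ succeeds, or $\infty$ if there is none. An SIR epidemic started from $X$ infects $w$ at time $\operatorname{dist}(X,w)$, for $d_w$ rounds.

**Strong Pairs.** For $u\notin W$, let $\mathrm{Run}(u,W)$ be the SIR epidemic started from $u$, with $W$ susceptible and all other vertices immune. Its *infection paths* start at $(u,0)$ and follow arcs along which the infection persists or passes to a susceptible vertex. Let $c(u,W;w)$ be the probability that this run first infects $w$ in one of the rounds $1,\dots,L$.

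A *cut* is a set $S\subseteq V\times\{0,\dots,L-1\}$. The *exit* of a path starting in $S$ is its first point outside $S$, if there is one. The pair $(u,W)$ is *strong* if, for every cut $S\ni(u,0)$, the infection paths of $\mathrm{Run}(u,W)$ have more than $1/2$ distinct exits in expectation. Otherwise it is *weak*.

Put $b=\lceil3\log_2(nL)\rceil$ and $\Lambda=2bL$. A *certificate of size $k$* is a sequence of strong pairs $(u_1,W_1),\dots,(u_k,W_k)$ such that
$$W_{i+1}\cup\{u_{i+1}\}\subseteq W_i\quad(i<k),\qquad \sum_{i=1}^kc(u_i,W_i;w)\le\Lambda\quad(w\in V).$$
The second condition says that the corresponding runs overlap little. The first lemma below finds certificates on all long shortest paths. The second shows that the SIS process is unlikely to miss a certificate.

**Lemma 4.3.** *Suppose $(1-r)^L\le n^{-3}$. With probability $1-O(1/n)$ over the records, $d_u\le L$ for all $u$, and the following holds for all $x\in V$ and $k\ge1$. Every shortest path from $x$ of finite length at least $(k+1)(b+1)L$ contains the vertices $u_1,\dots,u_k$ of a certificate, all different from $x$.*

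**Lemma 4.4.** *For any fixed certificate of size $k$, the unvaccinated standard chain with a random start satisfies*
$$\mathbb P\bigl(I_L\cap\{u_1,\dots,u_k\}=\emptyset\bigr)\le\exp\Bigl(-\frac{qk}{8\Lambda(L+1)^2}\Bigr).$$

*Proof of Theorem 4.2, part 1.* The process from round $L$ on can be generated by records independent of $I_L$. Set
$$k=\lceil8b\Lambda(L+1)^2/q\rceil,\qquad \ell=(k+1)(b+1)L=O(L^4b^3/q).$$
Condition on records satisfying Lemma 4.3. For each pair $(x,w)$ with $\ell\le\operatorname{dist}(x,w)<\infty$, fix a shortest path and a certificate of size $k$ on it. By Lemma 4.4, $I_L$ meets all these certificates except with probability at most $n^2e^{-b}\le1/n$.

On this event, suppose that $\ell\le\operatorname{dist}(I_L,w)<\infty$, and let $x\in I_L$ attain this distance. The chosen path from $x$ to $w$ contains another vertex of $I_L$, which is strictly closer to $w$. This is a contradiction, so $\tau\le\ell+2L$.

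For the expectation, we always have
$$\tau\le L+\sum_ud_u\le(n+1)L+\sum_u(d_u-L)_+.$$
Also $\mathbb E(d_u-L)_+=(1-r)^L/r$, and $1/r\le2L$ because $1-rL\le(1-r)^L\le1/8$. The exceptional event, of probability $O(1/n)$, thus contributes $O(L)$. ∎

Theorem 4.2 does not require a spectral benchmark. On spatial networks, it can be applied directly to the best set for the true objective.

**Corollary 4.5.** *In the setting of Theorem 4.2, suppose that every ball of radius $t\ge1$ has at most $ct^d$ vertices. Suppose that vaccinating some $K$ vertices gives expected extinction time at most $T$ from $I_0=V$. For a suitable $L=O(T\log(nT))$, `Wait` uses $O_{c,d}(KT^{d+2})$ vaccines in expectation and has $\mathbb E[\tau]=O(q^{-1}T^4\log^7(nT))$.*

*Proof.* The function $\delta_R$ is nonincreasing and submultiplicative. Markov's inequality therefore gives $\delta_R(t)\le2^{-\lfloor t/\lceil2T\rceil\rfloor}$, which provides an admissible $L$. Since $\|h_t\|_1\le Kct^d\delta_R(t)$, we have $\Gamma_1=O_{c,d}(KT^{d+2})$. ∎

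**Computational Complexity.** Both rules take $O(n)$ operations per round. The decision for a vertex depends only on its own history.

## 5. Lower Bounds

The next two results apply to both chains and to arbitrary randomized strategies, with $\alpha=0$. In each example, deleting $K$ vertices removes every edge, so the spectral margin is $1$.

**Theorem 5.1.** *Let $r=1/2$, $q=1$, $n\ge8$, and let $c\ge1$ be an integer. Suppose $K=\lceil4(c+2)\ln n/p\rceil\le n/2$. Let $\mathcal G$ be complete bipartite, with one side a uniformly random $K$-subset of $V$. Every strategy using at most $n/8$ vaccines has $\tau>n^c$ with probability at least $1/2$.*

In this example $R_0^2K\le4(pK)^2n=O_c(n\log^2n)$. Hence ending the epidemic in polynomial time can require $\Omega(R_0^2K/\log^2n)$ vaccines, which matches the factor $R_0^2$ in Theorem 4.1.

**Theorem 5.2.** *Let $p=1$. Let $\mathcal G$ consist of a uniformly labeled path $v_0,\dots,v_{2K}$ and isolated vertices, and let $I_0=\{v_0\}$. Every strategy using at most $B$ vaccines has $\tau>2K$ with probability at least $1-2KB/(n-2K)$.*

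For $B=O(K)$ and $K=o(\sqrt n)$, time $\Omega(K)$ is thus unavoidable from a worst-case initial state. In particular, the random start in Theorem 4.2 cannot be dropped.

## 6. Conclusion

Individual infection histories suffice to solve the VUG problem with a budget within a constant factor of the known-graph spectral optimum. From a random start, they also suffice for polylogarithmic extinction on every graph.

Two questions remain open. We have not obtained $O(K)$ vaccines and polylogarithmic time simultaneously under the spectral assumption alone. Also, Theorem 4.2 uses perfect vaccines and the time-reversal symmetry of the standard chain. Unlike Theorem 4.1, it is not proved for $\alpha>0$ or for the variant of Elahi et al.

## Appendix A. Additional Proofs

Let $\mathcal F_t$ be generated by $I_0$ and the labels of arcs ending at levels at most $t$. Call an arc *used* if it is open, its tail is infected, and the chain does not ignore it. Every infected point is the end of a path of used arcs from level $0$.

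### A.1 Proof of Lemma 3.1

Put $M=(1-r)\mathrm{Id}+pDA$ and $\widetilde M=(1-r)\mathrm{Id}+pD^{1/2}AD^{1/2}$. Then $MD^{1/2}=D^{1/2}\widetilde M$ and $\|\widetilde M\|\le1-\varepsilon r$. A union bound over paths gives, coordinatewise,
$$h_t\le M^{t-1}pDA\mathbf 1_R=D^{1/2}\widetilde M^{t-1}pD^{1/2}A\mathbf 1_R .$$
The vector $pD^{1/2}A\mathbf 1_R$ has norm at most $p\rho\sqrt K$. If $\alpha>0$, it equals $\alpha^{-1/2}pD^{1/2}AD^{1/2}\mathbf 1_R$, so its norm is also at most $r\sqrt{K/\alpha}$. Hence
$$\|h_t\|_2\le r\kappa\sqrt K\,(1-\varepsilon r)^{t-1}.$$
Summing over $t$ gives the bound on $\Gamma_2$. Using $\|h_t\|_1\le\sqrt n\|h_t\|_2$ gives $\Gamma_1\le\kappa\sqrt{nK}(\varepsilon^{-1}+\varepsilon^{-2})$.

Finally,
$$M^t=(1-r)^t\,\mathrm{Id}+\sum_{j=0}^{t-1}(1-r)^{t-1-j}M^jpDA,$$
and the same factorization gives $\|M^jpDA\|\le n(1-\varepsilon r)^j$. Therefore
$$\delta_R(t)\le\mathbf 1^\top M^t\mathbf 1\le n(1+tn)e^{-\varepsilon r(t-1)},$$
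which is at most $(nt)^{-3}$ in the stated range. ∎

### A.2 Proof of Theorem 4.1

Call $(u,s)$ *early* if $u\in R$ and $s$ is one of the first $m$ rounds in which $u$ is infected. There are at most $mK$ early points. A used arc that is not $R$-open transmits to an unvaccinated vertex of $R$, so it ends at an early point.

**Extinction time.** Suppose $I_{(j+1)L}\ne\emptyset$. Then $I_{jL}\neq\emptyset$, and either there is an early point at a level in $(jL,(j+1)L]$, or an $R$-open path joins levels $jL$ and $(j+1)L$. The last event is independent of $\mathcal F_{jL}$ and has probability at most $1/2$.

Thus $J_N=\sum_{j=1}^N\mathbb P(I_{jL}\neq\emptyset)$ satisfies $J_N\le mK+(1+J_N)/2$. This gives $J_N\le2mK+1$ for all $N$, so $\mathbb E[\tau]\le2L(mK+1)$.

Let $H=L(mK+1)$, and let $\mathcal E$ be the event that no $R$-open path with $L$ arcs starts at a level at most $H$. Then
$$\mathbb P(\mathcal E^c)\le(H+1)(nL)^{-3}=O(1/n).$$
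On $\mathcal E$, survival to round $H$ would require $mK+1$ early points, so $\tau\le H$.

**Tracing infections to $R$.** Call $(u,s)$ a *launch* if $u\in R$ and $s$ is one of the first $m+L$ rounds in which $u$ is infected. This event is $\mathcal F_s$-measurable.

Fix $w\notin R$ with $h(w)\le1/8$. Let $X_j$ count the levels $t$ for which some launch $(u,s)$, with $jL\le s<(j+1)L$, is joined to $(w,t)$ by an $R$-open path that has at most $L$ arcs and begins with a transmission arc.

We claim that on $\mathcal E$, the vertex $w$ is infected for at most $L+\sum_jX_j$ rounds. Take a used path to an infected point $(w,t)$ with $t\ge L$. One of its last $L$ arcs is not $R$-open, and the last such arc ends at an early point $(u,s_0)$. The path then stays at $u$ until a level $s<s_0+L$ and leaves by a transmission arc. The point $(u,s)$ is a launch, so $t$ is counted by some $X_j$.

**Concentration.** Let $Z_j$ be the sum of $\sum_tg_t(u,w)$ over all launches $(u,s)$ with $jL\le s<(j+1)L$. Then
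$$X_j\le2L,\qquad Z_j\le L/8,\qquad\sum_jZ_j\le(m+L)/8 .$$
Paths starting at level $s$ are independent of $\mathcal F_s$, so $\mathbb E[X_j\mid\mathcal F_{jL}]\le\mathbb E[Z_j\mid\mathcal F_{jL}]$.

For $x\in[0,1]$ and $z\in[0,1/4]$, we have $e^{x-4z}\le e^{-4z}+e^x-1\le1-2z+2x$. Consequently,
$$\mathbb E\Bigl[\exp\frac{X_j-4Z_j}{2L}\Bigm|\mathcal F_{jL}\Bigr]\le1 .$$
Both $X_j$ and $Z_j$ are $\mathcal F_{(j+2)L}$-measurable. The partial products of these exponentials over even $j$ therefore form a nonnegative supermartingale, and so do those over odd $j$. By Fatou's lemma and Markov's inequality, except with probability at most $2n^{-2}$,
$$\sum_jX_j\le4\sum_jZ_j+4L\lceil2\ln n\rceil\le\frac{m+L}2+\frac m3<m-L .$$
If this and $\mathcal E$ both hold, $w$ is never vaccinated.

By a union bound over $w$, with probability $1-O(1/n)$ all vaccinated vertices lie in $R\cup\{w:h(w)>1/8\}$. This set has at most $K+64\Gamma_2$ elements. ∎

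### A.3 Proof of Lemma 4.3

We have $\mathbb P(\max_ud_u>L)\le n^{-2}$, and $1/r\le2L$ as before.

Fix $x$, and call $\mathrm{Run}(x,V\setminus\{x\})$ the *full run*. Let $V_s$ be its susceptible set in round $s$. Let $\mathcal H_s$ be generated by the coins used to produce rounds $1,\dots,s$. Given $\mathcal H_s$, the unused coins are independent with their original laws. For each $u$ infected in round $s$, they define a copy of $\mathrm{Run}(u,V_s)$ starting at time $s$. This copy has two properties.

(a) The full run infects each vertex of $V_s$ no later than the copy does, because its set of sources contains $u$.

(b) Every portion of an infection path of the full run that starts at $(u,s)$ is an infection path of the copy. Indeed, by induction along the path, the copy infects each new vertex no later than the full run does. By (a), it does so no earlier.

**Strong points are frequent.** We iterate over exits, as in the subcritical argument of Duminil-Copin and Tassion (2016). Call an infected point $(u,s)$ weak or strong according to the pair $(u,V_s)$.

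For each weak pair, fix a cut witnessing its weakness. The *children* of a weak point $(u,s)$ are the exits from this cut, shifted by $s$, of the full run's paths from $(u,s)$. By (b), their expected number given $\mathcal H_s$ is at most $1/2$. Whether a point at level $s'$ is a child of $(u,s)$ is $\mathcal H_{s'}$-measurable.

Consider sequences $z_0,\dots,z_b$ in which each $z_{i+1}$ is a child of the weak point $z_i$. The expected number of infected points is at most $n/r$. By successive conditioning, the expected number of such sequences is at most
$$2^{-b}n/r\le2n^{-2}.$$
An infection path with $bL+1$ consecutive weak points contains such a sequence, since it leaves each shifted cut within $L$ steps. So, except with probability $2n^{-2}$, every $bL+1$ consecutive points of every infection path include a strong point.

**Overlaps are small.** For $w\in V$, let $E_s$ be the event that the full run first infects $w$ during $(s,s+L]$. Put $\pi_s(w)=\mathbb P(E_s\mid\mathcal H_s)$. By (a),
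$$c(u,V_s;w)\le\pi_s(w)\quad\text{whenever $u$ is infected in round $s$.}\tag{1}$$

Restrict $s$ to one residue class modulo $L$. We have $E_s\in\mathcal H_{s+L}$ and
$$\mathbb E[2^{-\mathbf 1_{E_s}}\mid\mathcal H_s]=1-\pi_s(w)/2\le e^{-\pi_s(w)/2}.$$
Hence the partial products of $2^{-\mathbf 1_{E_s}}e^{\pi_s(w)/2}$ form a supermartingale. At most one $E_s$ in the class occurs, so $\mathbb E\exp(\frac12\sum_s\pi_s(w))\le2$. The sum over the class thus exceeds $2b$ with probability at most $2e^{-b}$.

Take a union bound over $w$ and the $L$ classes. Except with probability $2n^{-2}$,
$$\sum_{s\ge0}\pi_s(w)\le2bL=\Lambda\quad\text{for all }w.\tag{2}$$

**Extracting a certificate.** With probability $1-O(1/n)$, all the preceding conclusions hold for every $x$. A shortest path from $x$ lifts to an infection path whose number of arcs is its length. For $i=1,\dots,k$, choose a strong point $(u_i,s_i)$ on this lift with
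$$i(b+1)L\le s_i\le i(b+1)L+bL,$$
and put $W_i=V_{s_i}$.

The levels $0,s_1,\dots,s_k$ are at least $L$ apart, and no vertex is infected for more than $L$ rounds. Hence $x,u_1,\dots,u_k$ are distinct, and $u_{i+1}$ is still susceptible in round $s_i$. This gives $W_{i+1}\cup\{u_{i+1}\}\subseteq W_i$. The overlap condition follows from (1) and (2). ∎

### A.4 Proof of Lemma 4.4

Throughout this proof, nobody is vaccinated. Let $U=\{(u_i,0):i\le k\}$. For a cut $S\supseteq U$, let $\psi(S)$ be the expected number of distinct exits of open paths from $U$.

**Step 1: every cut has many exits.** We prove that
$$\psi(S)\ge\psi_0:=\frac{k}{8\Lambda(L+1)} .\tag{3}$$

Take independent copies $\omega_1,\dots,\omega_k$ of the arc configuration, and use $\omega_i$ to generate $\mathrm{Run}(u_i,W_i)$ for $L$ rounds. Let $C_i$ be the set of vertices that this run first infects in rounds $1,\dots,L$. Select each index independently with probability $\beta=1/(2\Lambda(L+1))$.

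For each exit of run $j$, fix an infection path ending there whose other points lie in $S$. The choice depends only on $\omega_j$. Call the exit *clear* if this path avoids $C_i$ for every selected $i<j$. The path has at most $L+1$ vertices. Given run $j$, it therefore fails to be clear with probability at most $(L+1)\beta\Lambda=1/2$. Since every pair is strong, the selected runs have at least $k\beta/4=\psi_0$ clear exits in total, in expectation.

We now realize all these exits in a single configuration $\omega$. Process the selected runs in increasing order, each one chronologically. When run $i$ first infects a vertex $w$, including $w=u_i$, reveal the block of all arcs of $\omega_i$ that leave $w$, at all levels. If $w$ has no block in $\omega$ yet, give it this block and say that $i$ *owns* $w$. At the end, give fresh independent blocks to the remaining vertices. Each block is independent of everything revealed before it is assigned, so $\omega$ has the original product law.

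Consider the path to a clear exit of a selected run $j$. It avoids $C_i$ for every selected $i<j$. It also avoids $u_i$ for $i<j$, because $u_i\notin W_i\supseteq W_j\cup\{u_j\}$. Thus $j$ owns all its vertices, and the path is open in $\omega$. Clear exits of different runs have different owners, so they are distinct. This proves (3).

**Step 2: from cuts to survival.** Restrict to levels $0,\dots,L$. Add a sink $\partial$, with an arc from each $(v,L)$ to $\partial$ that is open independently with probability $q$. Since $\mathcal G$ is undirected, reversing time preserves the law of the other arcs. Therefore
$$\mathbb P\bigl(I_L\cap\{u_1,\dots,u_k\}\ne\emptyset\bigr)=\mathbb P(U\to\partial).$$

Let $p_e$ be the probability that arc $e$ is open. For $\sigma\in[0,1]$, let $\mathbb P_\sigma$ open it with probability $\sigma p_e$, and put $\theta(\sigma)=\mathbb P_\sigma(U\to\partial)$. An arc is *pivotal* if changing its state changes whether $U\to\partial$. Russo's formula states that
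$$\theta'(\sigma)=\sum_ep_e\,\mathbb P_\sigma(e\text{ is pivotal}).$$

Following Duminil-Copin and Tassion (2016), let $\mathcal S$ be the set of points with no open path to $\partial$. The event $\{\mathcal S=S\}$ depends only on arcs whose head is outside $S$. On this event, if $S\supseteq U$, an arc $(x,y)$ with $x\in S$ and $y\notin S$ is pivotal whenever $U\to x$ inside $S$. By independence,
$$\theta'(\sigma)\ge\sum_{S\supseteq U}\mathbb P_\sigma(\mathcal S=S)\,\varphi_\sigma(S),$$
where
$$\varphi_\sigma(S)=\sum_{(x,y):\,x\in S,\ y\notin S}p_{(x,y)}\,\mathbb P_\sigma(U\to x\text{ inside }S).$$

Paths inside $S$ have at most $L$ arcs. Retaining each open arc with probability $\sigma$ thus shows that $\varphi_\sigma(S)\ge\sigma^L\varphi_1(S)$.

Let $S'$ be the cut obtained by removing level $L$ from $S$, and consider a point $y\notin S'$.

- If $y\notin S$, the probability that $y$ is an exit from $S'$ is at most the contribution to $\varphi_1(S)$ of the arcs entering $y$.
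- If $y\in S\setminus S'$, that probability is at most $1/q$ times the contribution of the arc $(y,\partial)$.

Hence $\varphi_1(S)\ge q\psi(S')\ge q\psi_0$. Since $\mathbb P_\sigma(\mathcal S\supseteq U)=1-\theta(\sigma)$, we obtain
$$\theta'(\sigma)\ge q\psi_0\,\sigma^L\,(1-\theta(\sigma)).$$
Integrating over $[0,1]$ gives $1-\theta(1)\le\exp(-q\psi_0/(L+1))$, as claimed. ∎

### A.5 Proof of Theorem 4.2, Part 2

Since $\delta_R(L)\ge(1-r)^L$, admissibility implies the hypothesis of part 1.

Counting the round of its vaccination, a vaccinated vertex remains infected for $1/r$ rounds in expectation and is never reinfected. The expected number of vaccines used outside $R$ is therefore $r\,\mathbb E[N]$, where $N$ counts the infected points $(w,t)$ with $w\notin R$ and $t\ge L$.

Take a used path from level $0$ to such a point. If the path avoids $R$, it is $R$-open. By submultiplicativity, these points contribute to $\mathbb E[N]$ at most
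$$n\sum_{t\ge L}\delta_R(t)\le nL\sum_{j\ge1}(nL)^{-3j}\le1.$$

Otherwise, let $(u,s)$ be the last point of the path with $u\in R$. The rest of the path is $R$-open and begins with a transmission arc. The existence of such a continuation is independent of $\{u\in I_s\}$.

Points with $s<L$ contribute at most
$$\sum_{s<L}\ \sum_{j\ge L-s}\|h_j\|_1\le\sum_jj\|h_j\|_1.$$
Points with $s\ge L$ contribute at most $r^{-1}\sum_j\|h_j\|_1$, because $\sum_{s\ge L}\mathbb P(u\in I_s)\le1/r$ for every $u$. Thus $r\,\mathbb E[N]\le1+\Gamma_1$. At most $K$ further vaccines are used on $R$. ∎

### A.6 Proofs of the Lower Bounds

*Proof of Theorem 5.1.* Let $R$ be the random side, and assign arc labels to all ordered pairs independently of $R$. Run the strategy on a *reference process* in which every unvaccinated vertex is treated, in every round, as receiving an open transmission arc from an infected neighbor. This process uses only the persistence labels and the strategy's randomness, so it is independent of $R$.

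The expected number of vertices of $R$ that it ever vaccinates is at most $K/8$. With probability at least $3/4$, it therefore vaccinates at most $K/2$ of them. The other side always has at least $3n/8\ge K/2$ unvaccinated vertices.

Condition on $R$ and on the reference history through round $t-1$. Each vertex still unvaccinated is infected in round $t$ with probability at least $1/2$, independently of the others. In round $0$, all vertices are infected. Suppose both sides still have $K/2$ unvaccinated vertices. Then a given vertex receives no arc of label at most $p$ from a neighbor infected in round $t$ with probability at most
$$(1-p/2)^{K/2}\le n^{-c-2}.$$

If this happens for no vertex and no $t\le n^c$, the true process agrees with the reference process and is alive in round $n^c$. The total failure probability is at most $1/4+n(n^c+1)n^{-c-2}\le1/2$. ∎

*Proof of Theorem 5.2.* Suppose the infection reaches $v_t$ in round $t<2K$. The history so far does not depend on the labels of $v_{t+1},\dots,v_{2K}$. Hence $v_{t+1}$ is uniform among the $n-t-1\ge n-2K$ vertices that have never been infected, and it is vaccinated with probability at most $B/(n-2K)$. If it is not vaccinated, it is infected in round $t+1$, because $p=1$. A union bound over the $2K$ steps completes the proof. ∎
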